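# The Price of Fortification

Claude

*Autonomous unpublished manuscript*

## Sharp Approximation Thresholds for Estimation-Fortified Robust Satisficing

Estimation-fortified robust satisficing protects a decision against errors in the regression coefficients behind its predictions. For two-stage linear problems, the known exact formulation has exponentially many constraints, and the known safe approximation has no guarantee relative to the optimum. We determine how accurately the model can be solved in polynomial time under both the nominal and the prediction-based estimation distance metric. Suppose first that the uncertain parameters lie in a box, and are either fixed in number or enter separably. Under the prediction-based metric, a linear optimization problem that guards only against a common shift of the samples has additive error at most two. Any smaller error is NP-hard to achieve, even for a newsvendor who uses least squares. Under the nominal metric, no polynomial-time method has a better guarantee than skipping fortification, unless P = NP. If instead the support is unrestricted, the nominal metric admits an exact linear formulation, and the best possible approximation factor under the prediction-based metric is three.

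*Key words*: Robust satisficing, estimation uncertainty, two-stage optimization, hardness of approximation

---

## 1. Introduction

A decision based on a regression model faces two kinds of error: the residuals may misrepresent the noise, and the coefficients may be wrong. Wasserstein robust optimization (Mohajerin Esfahani and Kuhn 2018, Kannan et al. 2020) and robust satisficing (Long et al. 2023) hedge against deviations from a reference distribution. Sim et al. (2025) add a step aimed at the coefficients, called fortification. It minimizes the rate at which a guarding target can be missed as the coefficients move away from their estimates.

Fortification couples the samples, because a change in the coefficients moves all residuals at once. Sim et al. (2025) observe that their exact formulation has exponentially many constraints even for the reward $\min\{z,0\}$, and they propose a safe approximation based on affine recourse. We ask how much of the protection offered by fortification can be obtained in polynomial time.

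Several lines of work bear on this question. Hanasusanto and Kuhn (2018) reformulate two-stage Wasserstein problems with unrestricted support as linear optimization problems. Section 4 starts from their observation, but their reference distribution is fixed. Robust constraints involving sums of maxima are studied by Gorissen and den Hertog (2013) and Ardestani-Jaafari and Delage (2016), and are hard for general polyhedral uncertainty sets. Our coefficients are unconstrained, so any difficulty must come from the data. With a Euclidean estimation metric, the simplest fortification problems amount to computing the $\ell_2\to\ell_1$ norm of a matrix, whose approximation threshold is $\sqrt{\pi/2}$ (Nesterov 1998, Briët et al. 2017). That result does not cover the two data-dependent metrics introduced by Sim et al. (2025). Our reductions use the Smooth Label Cover problem of Khot (2002) and its encoding as a subspace by Guruswami et al. (2016) and Briët et al. (2017).

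Table 1 gives our answer. Each guarantee is attained by linear optimization, and none can be improved by a constant unless P = NP. By comparison, the affine approximation can be off by an arbitrarily large amount with only four samples. To our knowledge, these are the first hardness results for fortification and the first constant guarantees under the prediction-based metric.

**Table 1 Best guarantees achievable in polynomial time, unless P = NP.**

| Support | Nominal metric | Prediction-based metric |
|---|---|---|
| Box (fixed dimension or separable reward) | additive error 1, by not fortifying | additive error 2 |
| Unrestricted (any dimension) | exact | factor 3 |

**Notation.** Vectors and matrices are in boldface, $[S]=\{1,\dots,S\}$, and $\boldsymbol e_n$ is a standard basis vector. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The average over $s\in[S]$ is denoted by $\mathbb E_s$. Numbered items of Sim et al. (2025) refer to their manuscript of April 19, 2023. Proofs are in Appendix A.

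## 2. Fortification with recourse

We consider the two-stage reward

$$
f(\boldsymbol x,\boldsymbol z)=\max\{\boldsymbol d^\top\boldsymbol y \mid \boldsymbol A(\boldsymbol z)\boldsymbol x+\boldsymbol B\boldsymbol y\le\boldsymbol b(\boldsymbol z)\},
$$

where $\boldsymbol A(\boldsymbol z)=\boldsymbol A_0+\sum_{n\in[N]}\boldsymbol A_nz_n$ and $\boldsymbol b(\boldsymbol z)=\boldsymbol b_0+\sum_{n\in[N]}\boldsymbol b_nz_n$. Recourse is complete and the reward is finite. The decision set $\mathcal X$ is a polytope, or a listed finite set that is handled by enumeration. The support is $\mathcal Z\subseteq\mathbb R^N$, and the Wasserstein distance uses the $\ell_1$-norm.

Each parameter has its own homoscedastic regression, $h_n(\boldsymbol w,\boldsymbol u)=w_{n0}+\boldsymbol w_n^\top\boldsymbol u_n$, with at least one covariate and unconstrained coefficients. The regressions may share covariates. The data are $(\hat{\boldsymbol u}_s,\hat{\boldsymbol v}_s)$, $s\in[S]$, and each design matrix has full column rank. Given the estimate $\hat{\boldsymbol w}$ and the current side information $\boldsymbol u$, the predicted samples are

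$$
\boldsymbol c_s=\hat{\boldsymbol v}_s+\boldsymbol h(\hat{\boldsymbol w},\boldsymbol u)-\boldsymbol h(\hat{\boldsymbol w},\hat{\boldsymbol u}_s).
$$

Changing the coefficients by $\boldsymbol r$ moves $\boldsymbol c_s$ by $\boldsymbol\delta_s(\boldsymbol r)=\boldsymbol h(\boldsymbol r,\boldsymbol u)-\boldsymbol h(\boldsymbol r,\hat{\boldsymbol u}_s)$. The nominal and prediction-based estimation distance metrics are

$$
\Upsilon^{\rm N}(\boldsymbol r)=\mathbb E_s\|\boldsymbol\delta_s(\boldsymbol r)\|_1,\qquad
\Upsilon^{\rm P}(\boldsymbol r)=\mathbb E_s\|\boldsymbol h(\boldsymbol r,\hat{\boldsymbol u}_s)\|_1 .
$$

Let $\hat Z=\max_{\boldsymbol x\in\mathcal X}\mathbb E_sf(\boldsymbol x,\boldsymbol c_s)$ and $F_\kappa(\boldsymbol x,\boldsymbol c)=\inf_{\boldsymbol z\in\mathcal Z}\{f(\boldsymbol x,\boldsymbol z)+\kappa\|\boldsymbol z-\boldsymbol c\|_1\}$. For a target $\tau\le\hat Z$, the satisficing step computes the fragility

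$$
K=\min\{\kappa\ge0\mid \tau\le\mathbb E_sF_\kappa(\boldsymbol x,\boldsymbol c_s),\ \boldsymbol x\in\mathcal X\}. \tag{1}
$$

We assume $K>0$, since otherwise there is nothing to fortify, and write $F=F_K$. For a guarding target $\underline\tau\le\tau$, the fortification step solves

$$
\begin{aligned}
\Theta=\min\ &\theta\\
\text{s.t. }&\underline\tau\le\mathbb E_sF(\boldsymbol x,\boldsymbol c_s+\boldsymbol\delta_s(\boldsymbol r))+K\theta\,\Upsilon(\boldsymbol r)\qquad\forall\boldsymbol r,\\
&\boldsymbol x\in\mathcal X,\ \theta\ge0.
\end{aligned}\tag{2}
$$

These are Problems (11) and (16) of Sim et al. (2025). We write $\Theta^{\rm N}$ or $\Theta^{\rm P}$ to indicate the metric, and $\Theta(\boldsymbol x)$ for the least feasible $\theta$ at a given decision.

DEFINITION 1. A method has *additive error* $a$ if it always returns a feasible solution of Problem (2) with $\theta\le\Theta+a$. It has *factor* $a$ if it always returns one with $\theta\le a\Theta$.

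Every feasible $\theta$ can be used in the confidence bound of Sim et al. (2025, Theorem 4). They also show that the solution of Problem (1) is feasible with $\theta=\bar\theta:=\sup_{\boldsymbol r}\Upsilon^{\rm N}(\boldsymbol r)/\Upsilon(\boldsymbol r)$. This is the protection available without fortifying. It equals one under the nominal metric and can be arbitrarily large under the prediction-based metric.

## 3. Bounded support

In this section, $\mathcal Z=\prod_{n\in[N]}[\underline z_n,\bar z_n]$.

**Common-shift model**

The displacement $\boldsymbol\delta_s(\boldsymbol r)$ has a common part, $\boldsymbol h(\boldsymbol r,\boldsymbol u)$, and a sample-specific part whose average length is exactly $\Upsilon^{\rm P}(\boldsymbol r)$. We model the first part and pay for the second with one unit of $\theta$. Define the leverages

$$
\Lambda_n=\max\{h_n(\boldsymbol r,\boldsymbol u)\mid \mathbb E_s|h_n(\boldsymbol r,\hat{\boldsymbol u}_s)|\le1\}\in[1,\infty),
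$$

each of which is the value of a linear optimization problem. The *common-shift model* is

$$
\begin{aligned}
\Psi=\min\ &\psi\\
\text{s.t. }&\underline\tau\le\mathbb E_sF(\boldsymbol x,\boldsymbol c_s+\boldsymbol\xi)+K\psi\sum_{n\in[N]}\frac{|\xi_n|}{\Lambda_n}\qquad\forall\boldsymbol\xi\in\mathbb R^N,\\
&\boldsymbol x\in\mathcal X,\ \psi\ge0.
\end{aligned}\tag{3}
$$

THEOREM 1. *Every optimal decision $\boldsymbol x$ of Problem (3) satisfies*

$$
\Theta^{\rm P}(\boldsymbol x)\le\Psi+1\le\Theta^{\rm P}+2 .
$$

*Problems (1) and (3) are linear optimization problems of polynomial size if $N$ is fixed, or if the reward is a sum of two-stage rewards $f_n(\boldsymbol x,z_n)$.*

The error does not depend on the sample size, the number of covariates or the leverages. The separable case includes multi-item newsvendor problems with shared capacity.

**Comparison with affine recourse**

Problem (20) of Sim et al. (2025) uses affine rules $\boldsymbol y_s(\boldsymbol z_s,\phi_s)$ that are feasible for all $\boldsymbol z_s\in\mathcal Z$ and $\phi_s\ge\|\boldsymbol z_s-\boldsymbol c_s\|_1$. For all such arguments and all $\boldsymbol r$, it requires

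$$
\underline\tau\le\mathbb E_s\boldsymbol d^\top\boldsymbol y_s(\boldsymbol z_s,\phi_s)+\bar K\max\Big\{\mathbb E_s\|\boldsymbol z_s-\boldsymbol c_s-\boldsymbol\delta_s(\boldsymbol r)\|_1+\theta\Upsilon(\boldsymbol r),\ \frac{\theta}{\bar\vartheta}\,\mathbb E_s\phi_s\Big\}. \tag{4}
$$

Here $\bar\vartheta\ge\bar\theta$ is fixed, and $\bar K\ge K$ is the least $\kappa$ for which such rules can ensure $\tau\le\mathbb E_s[\boldsymbol d^\top\boldsymbol y_s+\kappa\phi_s]$.

PROPOSITION 1. *Let $f=-|z|$, $\mathcal Z=[-1,1]$ and $u=R\ge1$. Fit least squares to the four samples $(\hat u_s,\hat v_s)\in\{\pm1\}\times\{\pm\frac12\}$, and set $\underline\tau=\tau=\hat Z$. Under the prediction-based metric, $\Theta^{\rm P}\le\Psi+1=1$, whereas (4) forces $\theta\ge2R/3$.*

The affine approximation therefore has neither a finite additive error nor a finite factor.

**Limits of approximation**

The constant in Theorem 1 comes from two applications of a Lipschitz bound. Our main result shows that it cannot be improved.

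THEOREM 2. *Consider the single-product newsvendor reward $f(x,z)=-|z-x|$, with intervals $\mathcal X$ and $\mathcal Z$, least squares estimates, and targets $\underline\tau<\tau=\hat Z$. For every $\epsilon>0$, it is NP-hard to distinguish between the cases*

- $\Theta^{\rm N}=\Theta^{\rm P}=0$;
- $\Theta^{\rm N}>1-\epsilon$ *and* $\Theta^{\rm P}>2-\epsilon$.

*Hence, unless P = NP, no polynomial-time method has additive error $1-\epsilon$ under the nominal metric or $2-\epsilon$ under the prediction-based metric.*

Since $0\le\Theta^{\rm N}\le1$ always holds, the gap for the nominal metric is as wide as possible. An efficient method cannot tell a decision that tolerates every estimation error from one for which fortification achieves almost nothing.

## 4. Unrestricted support

We now let $\mathcal Z=\mathbb R^N$ and allow any $N$.

**Linear formulations**

The dual feasible set $\Pi=\{\boldsymbol\pi\ge\boldsymbol 0\mid\boldsymbol B^\top\boldsymbol\pi=\boldsymbol d\}$ is a nonempty polytope. The largest rates at which reward is lost when $z_n$ rises and when it falls are

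$$
\alpha_n(\boldsymbol x)=\max_{\boldsymbol\pi\in\Pi}\boldsymbol\pi^\top(\boldsymbol A_n\boldsymbol x-\boldsymbol b_n),\qquad
\beta_n(\boldsymbol x)=\max_{\boldsymbol\pi\in\Pi}\boldsymbol\pi^\top(\boldsymbol b_n-\boldsymbol A_n\boldsymbol x).
$$

Set $L_n=\max\{\alpha_n,\beta_n\}$ and $\sigma_n=(\alpha_n+\beta_n)/2$, so that $0\le\sigma_n\le L_n$. By duality, both functions have linearly representable epigraphs of polynomial size. We summarize the covariates by two numbers, each computed by linear optimization:

$$
\rho_n=\max\{\mathbb E_s\delta_{sn}(\boldsymbol r)\mid\Upsilon^{\rm N}(\boldsymbol r)\le1\}\in[0,1],\qquad
\Gamma_n=\max\{\mathbb E_s\delta_{sn}(\boldsymbol r)\mid\Upsilon^{\rm P}(\boldsymbol r)\le1\}.
$$

Consider the problem

$$
\begin{aligned}
\min\ &\theta\\
\text{s.t. }&\underline\tau\le\mathbb E_sf(\boldsymbol x,\boldsymbol c_s),\\
&L_n(\boldsymbol x)\le K,\quad G_n(\boldsymbol x)\le K\theta\qquad\forall n\in[N],\\
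&\boldsymbol x\in\mathcal X,\ \theta\ge0.
\end{aligned}\tag{5}
$$

THEOREM 3. *Let $\chi\in[0,1]$ satisfy $\min\{\alpha_n,\beta_n\}\le\chi L_n$ on $\mathcal X$ for all $n$; the choice $\chi=1$ is always valid.*

- *Under the nominal metric, Problem (5) with $G_n=\rho_nL_n+(1-\rho_n)\sigma_n$ is equivalent to Problem (2).*
- *Under the prediction-based metric, Problem (5) with $G_n=\Gamma_nL_n+2\sigma_n$ has factor $2+\chi$.*

*Problem (1) and both versions of Problem (5) are linear optimization problems of polynomial size.*

Under the nominal metric, the exponential family of constraints is thus unnecessary. Under the prediction-based metric, the factor is optimal for every ratio of underage to overage cost.

THEOREM 4. *Fix a rational $\chi\in[0,1]$, and let $f(x,z)=-(x-z)^+-\chi(z-x)^+$ and $\mathcal Z=\mathbb R$. It is NP-hard to approximate $\Theta^{\rm P}$ within any constant factor smaller than $2+\chi$.*

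The threshold is therefore two for the reward $\min\{z,0\}$ and three for general recourse. The lower bounds persist if we ask only for a good decision, without a certificate.

COROLLARY 1. *Unless P = NP, no polynomial-time method always finds a decision $\boldsymbol x$ whose value $\Theta(\boldsymbol x)$ meets a guarantee excluded by Theorem 2 or 4. This holds for a separable reward with $N=2$ and two feasible decisions.*

**Decision-dependent prediction**

When $\boldsymbol u$ is part of the decision, Sim et al. (2025) set the nominal metric aside because it depends on $\boldsymbol u$. For right-hand-side uncertainty, this dependence does no harm.

COROLLARY 2. *Suppose that $\boldsymbol A_n=\boldsymbol 0$ for all $n\in[N]$ and that $(\boldsymbol x,\boldsymbol u)$ is chosen from a polytope. Under the nominal metric, the decisions feasible for a given $\theta$ have a linear representation of polynomial size. The model can therefore be solved by bisection on $\theta\in[0,1]$.*

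The proof shows that each $\boldsymbol u_n$ is confined to weighted averages of the historical covariates with a bounded ratio between weights. These sets are the expectile depth regions of Cascos and Ochoa (2019) and Daouia and Paindaveine (2019).

## 5. Conclusion

The computational price of fortification depends on both the metric and the support. The nominal metric can be handled exactly when the support is unrestricted, yet allows no nontrivial worst-case guarantee when the support is an interval. The prediction-based metric is hard in both cases, and linear formulations attain its best possible guarantees. Our hard instances use many covariates, so they do not rule out better results for a few covariates or for random designs. The thresholds for coefficients shared across outcomes remain open.

## A. Proof of Results

*Proof of Theorem 1.* The function $F(\boldsymbol x,\cdot)$ is $K$-Lipschitz, so

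$$
\big|\mathbb E_sF(\boldsymbol x,\boldsymbol c_s+\boldsymbol\delta_s(\boldsymbol r))-\mathbb E_sF(\boldsymbol x,\boldsymbol c_s+\boldsymbol h(\boldsymbol r,\boldsymbol u))\big|\le K\Upsilon^{\rm P}(\boldsymbol r). \tag{6}
$$

Since the regressions have separate coefficients,

$$
\sum_n|\xi_n|/\Lambda_n=\min\{\Upsilon^{\rm P}(\boldsymbol r)\mid\boldsymbol h(\boldsymbol r,\boldsymbol u)=\boldsymbol\xi\}. \tag{7}
$$

Let $(\boldsymbol x,\psi)$ be feasible in (3). Taking $\boldsymbol\xi=\boldsymbol h(\boldsymbol r,\boldsymbol u)$ and using (6) and (7) shows that $(\boldsymbol x,\psi+1)$ is feasible in (2). Conversely, let $(\boldsymbol x,\theta)$ be feasible in (2). Taking $\boldsymbol r$ to be a minimizer in (7) and using (6) shows that $(\boldsymbol x,\theta+1)$ is feasible in (3). This proves both inequalities.

For the formulation, let $c_n^\circ$ be the projection of $c_n$ onto $[\underline z_n,\bar z_n]$. The point $\boldsymbol c^\circ$ splits $\mathcal Z$ into boxes on which $f(\boldsymbol x,\boldsymbol z)+\kappa\|\boldsymbol z-\boldsymbol c\|_1$ is concave in $\boldsymbol z$. Hence

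$$
F_\kappa(\boldsymbol x,\boldsymbol c)=\min\Big\{f(\boldsymbol x,\boldsymbol z)+\kappa\|\boldsymbol z-\boldsymbol c\|_1\ \Big|\ \boldsymbol z\in\prod_n\{\underline z_n,c_n^\circ,\bar z_n\}\Big\}. \tag{8}
$$

Let $\Xi_n=\{0\}\cup\{\underline z_n-c_{sn},\ \bar z_n-c_{sn}\mid s\in[S]\}$, and vary $\xi_n$ alone. Between consecutive points of $\Xi_n$, each candidate $\boldsymbol z$ in (8) for $\boldsymbol c=\boldsymbol c_s+\boldsymbol\xi$ is affine in $\xi_n$, and so is its distance from $\boldsymbol c$. The right-hand side in (3) is therefore concave there. Beyond the extreme points of $\Xi_n$, it increases outward. Moving one coordinate at a time, we may restrict $\boldsymbol\xi$ to $\prod_n\Xi_n$.

One recourse vector for each sample, shift and candidate now gives a linear formulation with at most $3^NS(2S+1)^N$ recourse vectors. For a separable reward, both minimizations split by coordinate, and $3NS(2S+1)$ vectors suffice. Formula (8) also linearizes Problem (1). □

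*Proof of Proposition 1.* The estimate is zero, so $c_s=\pm\frac12$ and $\hat Z=-\frac12$. Moving a sample outward shows that $K\ge1$, and the rule $y_s=-\frac12-\phi_s$ shows that $\bar K\le1$. Thus $K=\bar K=1$ and $F(c)=\max\{-|c|,|c|-2\}$. The sum $F(\xi+\frac12)+F(\xi-\frac12)$ equals $-1$ for $|\xi|\le\frac32$ and is larger elsewhere. Hence $\Psi=0$.

A unit change of slope gives $\Upsilon^{\rm N}=R$ and $\Upsilon^{\rm P}=1$, so $\bar\vartheta\ge R$. The point $(c_s,\frac34)$ is a convex combination of $(1,1-c_s)$ and $(-1,1+c_s)$. A feasible affine rule earns at most $-1$ at both, and hence at $(c_s,\frac34)$. Evaluating (4) there with $\boldsymbol r=\boldsymbol 0$ gives $-\frac12\le-1+3\theta/(4\bar\vartheta)$. □

Both hardness proofs use the following lemma. For a given $\eta>0$, we call a row $\boldsymbol M_v$ of a matrix *peaked* if $\|\boldsymbol M_v\|_\infty>\eta\|\boldsymbol M_v\|_1$.

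LEMMA 1. *For every $\eta\in(0,1)$ there is an integer $q$ with the following property. Given a rational subspace $\mathcal V\subseteq\mathbb R^{p\times q}$ in which every matrix has equal row sums, it is NP-hard to distinguish between:*

- *YES: $\mathcal V$ contains a matrix whose rows are standard basis vectors.*
- *NO: every matrix in $\mathcal V$ has at most $\eta p$ peaked rows.*

*Proof of Lemma 1.* A Smooth Label Cover instance consists of a connected regular graph $([p],E)$ and, for each edge $e$ and endpoint $v$, a map $P_{ev}:[q]\to[q']$. A labeling $A:[p]\to[q]$ satisfies $e=(v,w)$ if $P_{ev}(A(v))=P_{ew}(A(w))$.

We use the theorem of Guruswami et al. (2016), as stated by Briët et al. (2017, Theorem 2.1). For all $\zeta,\gamma>0$ there are constants $q,q'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies less than a fraction $\zeta$. The instances have two further properties:

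- For every $v$ and all labels $a\ne a'$, at most a fraction $\gamma$ of the edges at $v$ have $P_{ev}(a)=P_{ev}(a')$.
- Any $\beta p$ vertices span at least $\beta^2|E|/2$ edges.

Take $\gamma=\eta^3/16$ and $\zeta=\eta^3/32$. As in those papers, define $\mathcal V$ by

$$
\sum_{a:\,P_{ev}(a)=j}M_{va}=\sum_{a:\,P_{ew}(a)=j}M_{wa}\qquad\forall e=(v,w)\in E,\ j\in[q']. \tag{9}
$$

Row sums agree because the graph is connected. A labeling that satisfies all edges gives the YES case.

Suppose that some $\boldsymbol M\in\mathcal V$ has more than $\eta p$ peaked rows. For peaked $v$, let $a_v$ maximize $|M_{va}|$. Call an edge $e$ *bad at* $v$ if the labels $a\ne a_v$ with $P_{ev}(a)=P_{ev}(a_v)$ carry absolute mass greater than $\frac\eta2\|\boldsymbol M_v\|_1$. By Markov's inequality, at most a fraction $2\gamma/\eta$ of the edges at $v$ are bad at $v$. Thus at least $(\eta^2/2-4\gamma/\eta)|E|=\eta^2|E|/4$ edges join peaked vertices and are bad at neither end.

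Take such an edge $e=(v,w)$, with $\|\boldsymbol M_v\|_1\ge\|\boldsymbol M_w\|_1$, and let $j=P_{ev}(a_v)$. The left-hand side of (9) has absolute value at least $\frac\eta2\|\boldsymbol M_v\|_1$. The labels in $P_{ew}^{-1}(j)$ therefore carry at least a fraction $\eta/2$ of $\|\boldsymbol M_w\|_1$.

Label the peaked vertices independently. With probability $\frac12$ choose $a_v$, and otherwise choose $a$ with probability proportional to $|M_{va}|$. Each of the edges above is satisfied with probability at least $\eta/8$. Some labeling then satisfies at least a fraction $\zeta$ of all edges, which proves the lemma. □

In both reductions, $N=1$ and we specify the displacements $\delta_s$ as linear functionals on a rational subspace. To obtain regression data, choose a basis, set $\boldsymbol u=\boldsymbol 0$, and let $-\hat{\boldsymbol u}_s$ be the coefficient vector of $\delta_s$. Changes of slope then range over the subspace, and

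$$
\Upsilon^{\rm N}=\mathbb E_s|\delta_s|,\qquad\Upsilon^{\rm P}=\mathbb E_s|\delta_s-r_0|,
$$

where the change of intercept $r_0$ is free. The design has full column rank if only the zero vector makes all $\delta_s$ equal.

*Proof of Theorem 2.* Fix an integer $m\ge2$, and let $\nu=2^{-m}$ and $k=16(m+2)/\nu$. Take $\mathcal V$ from Lemma 1 with $\eta=\frac14$.

*Step 1: A tree of copies of $\mathcal V$.* The nodes at level $j\in\{0,\dots,k\}$ are the words $\omega\in([p]\times[q])^j$. Let $\mathcal T$ be the space of vectors $(t_\omega)$ such that, at each nonleaf $\omega$, the matrix of children $(t_{\omega(v,a)})_{v,a}$ lies in $\mathcal V$ and has row sums $t_\omega$. If the root has value $\lambda$, then level $j$ sums to $p^j\lambda$.

List every node at level $j\ge1$ exactly $p^{k-j}$ times. Call the listed values $t_1,\dots,t_{S_1}$. Their sum is $T=kp^k\lambda$. Since $k$ and $q$ are constants, the construction has polynomial size.

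*Step 2: A bound in the NO case.* Let $g(t)=\min\{(t-\nu)^+,1\}-t^-$. We claim that in the NO case, every vector of $\mathcal T$ with $\lambda>0$ satisfies

$$
\sum_{s\in[S_1]}g(t_s)\le2(m+2)p^k\lambda=\nu T/8. \tag{10}
$$

We first remove the negative entries. Put $\mu=\lambda$ at the root. If $\mu_\omega=0$, give all children of $\omega$ the value zero. Otherwise set

$$
\mu_{\omega(v,a)}=\mu_\omega\,\frac{t^+_{\omega(v,a)}}{\sum_{a'}t^+_{\omega(v,a')}} .
$$

By induction $0\le\mu\le t^+$, because the denominator is at least $t_\omega\ge\mu_\omega>0$. Moreover, $\mu$ and $t$ have the same level sums. The function $t-g(t)$ vanishes for $t\le0$ and is nondecreasing, so $t_s-g(t_s)\ge\mu_s-g(\mu_s)$. Summing gives $\sum_sg(t_s)\le\sum_sg(\mu_s)$.

Now walk down the tree from the root. At $\omega$, choose $v$ uniformly and then $a$ with probability $\mu_{\omega(v,a)}/\mu_\omega$. The walk visits a level-$j$ node $\omega$ with probability $\mu_\omega/(p^j\lambda)$. If $X_j$ is the value of $\mu$ at step $j$, then

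$$
\sum_sg(\mu_s)=p^k\lambda\ \mathbb E\sum_{j\in[k]}\frac{g(X_j)}{X_j}.
$$

The sequence $X_j$ never increases. At each step, the chosen row is not peaked with conditional probability at least $\frac34$. The row has positive sum, so its positive entries carry at least half of its $\ell_1$-norm. If it is not peaked, it follows that $X_{j+1}\le X_j/2$.

The expected number of visits to any interval $(2^i,2^{i+1}]$ is therefore at most $\frac43$. On this interval, $g(X)/X$ is zero if $i<-m$, at most $1$ if $-m\le i<0$, and at most $2^{-i}$ if $i\ge0$. The expectation above is thus at most $\frac43(m+2)$, which proves (10).

*Step 3: The newsvendor instance.* Let $\mathcal Z=[-1,\nu]$ and $\mathcal X=[-1,0]$. Adding one to all demands and orders would make them nonnegative. The samples are as follows, with displacements defined on $\mathcal T$.

| Group | Number | $\hat v_s$ | $\delta_s$ |
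|---|---|---|---|
| Tree | $S_1$ | $\nu$ | $-t_s$ |
| Bulk | $S_0=4S_1/\nu$ | $\nu/2$ | $T/S_0$ |
| Anchor | $1$ | $-1$ | $-\gamma T$ |

Here $\gamma=\nu/(2+2\bar v)$, where $\bar v\in(0,\nu]$ is the mean response. Thus $\nu/4\le\gamma\le\nu/2$.

If all displacements are equal, the last two groups force $T=0$, and then all $t_s$ vanish. So the design has full column rank. We also have, identically on $\mathcal T$,

$$
\sum_s(\hat v_s-\bar v)\delta_s=-\nu T/2+(1+\bar v)\gamma T=0 .
$$

The least squares slopes are therefore zero, and $c_s=\hat v_s$.

The empirical reward increases on $\mathcal X$ with slope $(S-2)/S$, so only $x=0$ attains $\tau=\hat Z$. At this decision $\kappa=1$ is feasible in (1). No smaller value is feasible, as we see by moving a bulk sample to $\nu$. Hence $K=1$ and

$$
F(0,c)=\begin{cases}-c-2,&c<-1,\\-|c|,&-1\le c\le\nu,\\c-2\nu,&c>\nu.\end{cases}
$$

Set $\underline\tau=\hat Z-\nu kp^k/S$. Let $W=\sum_s[F(0,c_s)-F(0,c_s+\delta_s)]$ be the total loss caused by a change of coefficients. The three groups contribute to $W$ as follows:

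- The tree contributes $2\sum_sg(t_s)-T$, because $F(0,\nu)-F(0,\nu-t)=2g(t)-t$.
- The bulk contributes at most $|T|$, and exactly $T$ if $0\le T/S_0\le\nu/2$.
- The anchor contributes at most zero, and exactly $-\gamma T$ if $T\ge0$.

*Step 4: The NO case.* If $T\le0$, then $g(t)\le t$ gives $W\le T+|T|=0$. If $T>0$, then (10) gives $W\le\nu T/4-\gamma T\le0$. Thus $(x,\theta)=(0,0)$ is feasible under either metric.

*Step 5: The YES case.* Take the matrix from Lemma 1. Set $t_\omega=1+\nu$ if every letter of $\omega$ is the position of a one, and $t_\omega=0$ otherwise. This vector lies in $\mathcal T$. It has $\sum_sg(t_s)=T/(1+\nu)$ and $kp^k\le T\le2S_1$, so $T/S_0\le\nu/2$. Therefore

$$
W=\frac{2T}{1+\nu}-\gamma T\ge(2-3\nu)T .
$$

With $r_0=T/S_0$, we have

$$
S\Upsilon^{\rm N}=(2+\gamma)T\le(2+\nu)T,\qquad
S\Upsilon^{\rm P}=\Big(1+\gamma+\frac{S_1+1}{S_0}\Big)T\le(1+\nu)T .
$$

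Let $(x,\theta)$ be feasible in (2). The constraint at $\boldsymbol r=\boldsymbol 0$ gives $(S-2)|x|\le\nu kp^k$, so $S|x|\le2\nu T$. Since $F(x,\cdot)\le F(0,\cdot)+|x|$, the constraint at the change just constructed gives

$$
\theta S\Upsilon\ge W-S(\hat Z-\underline\tau)-S|x|\ge(2-6\nu)T .
$$

Hence $\Theta^{\rm N}\ge(2-6\nu)/(2+\nu)$ and $\Theta^{\rm P}\ge(2-6\nu)/(1+\nu)$. Taking $m$ large completes the proof. □

*Proof of Theorem 3.* By duality, $f(\boldsymbol x,\boldsymbol z)=\min_{\boldsymbol\pi\in\Pi}\boldsymbol\pi^\top(\boldsymbol b(\boldsymbol z)-\boldsymbol A(\boldsymbol z)\boldsymbol x)$. For $t>0$, it follows that

$$
\frac{f(\boldsymbol x,\boldsymbol z)-f(\boldsymbol x,\boldsymbol z+t\boldsymbol\xi)}{t}\le\sum_n(\alpha_n\xi_n^++\beta_n\xi_n^-), \tag{11}
$$

with equality in the limit $t\to\infty$ when $\boldsymbol\xi$ is a multiple of some $\boldsymbol e_n$. Hence $F_\kappa(\boldsymbol x,\cdot)=f(\boldsymbol x,\cdot)$ if $\max_nL_n(\boldsymbol x)\le\kappa$, and $F_\kappa(\boldsymbol x,\cdot)=-\infty$ otherwise. This is the observation behind the linear reformulation of Hanasusanto and Kuhn (2018), and it linearizes Problem (1). Problem (5) is linear because each $G_n$ is a nonnegative combination of $L_n$ and $\sigma_n$.

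Define

$$
H_n=\sup_{\boldsymbol r}\frac{\mathbb E_s[\alpha_n\delta_{sn}^++\beta_n\delta_{sn}^-]}{\Upsilon(\boldsymbol r)}
=\sup_{\boldsymbol r}\frac{\sigma_n\mathbb E_s|\delta_{sn}|+(L_n-\sigma_n)|\mathbb E_s\delta_{sn}|}{\Upsilon(\boldsymbol r)}, \tag{12}
$$

where $\boldsymbol r$ changes only regression $n$ and $\Upsilon(\boldsymbol r)>0$. The second equality uses the symmetry $\boldsymbol r\mapsto-\boldsymbol r$.

We claim that Problem (2) is equivalent to Problem (5) with $G_n=H_n$. The constraint of (2) at $\boldsymbol r=\boldsymbol 0$ gives $L_n\le K$ and the target constraint. Replacing $\boldsymbol r$ in (12) by $t\boldsymbol r$ and letting $t\to\infty$ in (2) gives $H_n\le K\theta$. Conversely, these conditions imply the constraint of (2) by (11), since both metrics are sums over the regressions.

For the nominal metric, (12) equals $\sigma_n+(L_n-\sigma_n)\rho_n$. This proves the first statement.

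For the prediction-based metric, the intercept affects only the denominator of (12). Minimizing over it gives $D=\min_c\mathbb E_s|\delta_{sn}-c|$. A minimizer satisfies $|c|\le|\mathbb E_s\delta_{sn}|+D$, so

$$
\max\{D,|\mathbb E_s\delta_{sn}|\}\le\mathbb E_s|\delta_{sn}|\le|\mathbb E_s\delta_{sn}|+2D .
$$

Since $\Gamma_n$ is the maximum of $|\mathbb E_s\delta_{sn}|/D$, we obtain

$$
\Gamma_nL_n+(1-\Gamma_n)^+\sigma_n\le H_n\le\Gamma_nL_n+2\sigma_n=G_n .
$$

Finally, $2\sigma_n\le(1+\chi)L_n$ gives

$$
G_n\le\Gamma_n(L_n+2\sigma_n)+2(1-\Gamma_n)^+\sigma_n\le(2+\chi)H_n .
$$

This holds at every decision, which proves the second statement. □

*Proof of Theorem 4.* Let all responses be zero, let $\mathcal X=\{0\}$, and take any $\underline\tau\le\tau\le0$. Then $K=L_1=1$ and $\sigma:=\sigma_1=(1+\chi)/2$. By the proof of Theorem 3, $\Theta^{\rm P}=H_1$.

Let $1/\nu\ge2$ be an integer, and take $\mathcal V$ from Lemma 1 with $\eta=\nu^5$. By adding zero columns, we may assume that $m=\nu q$ is an integer and at least two. For $\boldsymbol M\in\mathcal V$, let $\lambda$ be the common row sum and $\bar M=\frac1p\sum_v\|\boldsymbol M_v\|_1$. With $S_1=pq^m$, use three groups of samples:

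1. $S_1$ samples with $\delta_s=\lambda$;
2. one sample for each $(v,a_1,\dots,a_m)\in[p]\times[q]^m$, with $\delta_s=\lambda-\nu^{-1}\sum_{i\in[m]}M_{va_i}$;
3. one sample for each $(v,a)\in[p]\times[q]$, with $\delta_s=\nu q^mM_{va}$.

Write $D(c)=\sum_s|\delta_s-c|/S_1$. In the second group, the displacements have mean zero for every $v$, so this group contributes at least $|c|$ to $D(c)$. The third group has at most $\nu S_1$ samples and contributes $\nu\bar M$ to $D(0)$. It therefore contributes at least $\nu\bar M-\nu|c|$ to $D(c)$. Hence

$$
D(c)\ge\max\{|c|,\nu\bar M\}, \tag{13}
$$

which also shows that the design has full column rank.

Consider the NO case. If row $v$ is not peaked, its displacements in the second group have variance at most $\|\boldsymbol M_v\|_2^2/\nu\le\nu^4\|\boldsymbol M_v\|_1^2$. Their mean absolute value is thus at most $\nu^2\|\boldsymbol M_v\|_1$. For these samples, we use $|\delta|-|\delta-c|\le2|\delta|-|c|$. For all others, we use $|\delta|-|\delta-c|\le|c|$. Adding the three groups and applying (13) gives

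$$
D(0)-D(c)\le|c|+\big(2\nu^2\bar M-(1-2\eta)|c|\big)+\nu|c|\le5\nu D(c).
$$

The numerator in (12) is at most $\mathbb E_s|\delta_s|$, so $\Theta^{\rm P}\le1+5\nu$.

In the YES case, take the matrix from Lemma 1, for which $\lambda=\bar M=1$. Then $\sum_s\delta_s/S_1=1+\nu$. In the second group, at least a fraction $1-m/q=1-\nu$ of the displacements equal one. Since their mean is zero, their mean absolute value is at least $2-2\nu$. Thus $D(0)\ge3-2\nu$. The three groups contribute $0$, $1$ and at most $2\nu$ to $D(1)$. Therefore

$$
\Theta^{\rm P}\ge\frac{\sigma(3-2\nu)+(1-\sigma)}{1+2\nu}\ge\frac{2+\chi-2\nu}{1+2\nu}.
$$

Taking $\nu$ small completes the proof. □

*Proof of Corollary 1.* We use the selection argument of Selman (1979). Given two Boolean formulas, apply Lemma 1 to each, so that satisfiable formulas give YES instances. Repeat rows uniformly until both subspaces have the same $p$. The relevant reduction then produces two data sets with the same responses and targets.

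Use them as two regressions, with $\mathcal X=\{\boldsymbol e_1,\boldsymbol e_2\}$ and reward $x_1f(0,z_1)+x_2f(0,z_2)$. Again $K=1$. At $\boldsymbol x=\boldsymbol e_n$, changing the other regression can only increase the right-hand side of (2). So $\Theta(\boldsymbol e_n)$ equals $\Theta(0)$ in the $n$th instance.

If exactly one formula is satisfiable and $\nu$ is small enough, a method with an excluded guarantee must return the index of the unsatisfiable formula. The formula that is not returned is therefore satisfiable whenever either one is. Applying this to the two restrictions of a formula, one variable at a time, decides satisfiability in polynomial time. □

*Proof of Corollary 2.* The quantities $L_n$ and $\sigma_n$ are constants, and $K=\max_nL_n$. The samples $\boldsymbol c_s$ are affine in $\boldsymbol u$, so the target constraint in (5) is linearly representable in $(\boldsymbol x,\boldsymbol u)$.

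For fixed $\theta$, the constraint $G_n\le K\theta$ is void, infeasible, or of the form $\rho_n\le\bar\rho$ with $\bar\rho\in[0,1)$. The last form says that $\sum_s\delta_{sn}(\boldsymbol r)\le\bar\rho\sum_s|\delta_{sn}(\boldsymbol r)|$ for all $\boldsymbol r$. By duality, this holds if and only if $\sum_s(1-\zeta_s)(\boldsymbol u_n-\hat{\boldsymbol u}_{sn})=\boldsymbol 0$ for some $\boldsymbol\zeta$ with $\|\boldsymbol\zeta\|_\infty\le\bar\rho$. Normalizing the positive weights $1-\zeta_s$ gives the equivalent system

$$
\boldsymbol u_n=\sum_{s\in[S]}\lambda_s\hat{\boldsymbol u}_{sn},\qquad\sum_{s\in[S]}\lambda_s=1,\qquad(1-\bar\rho)\lambda_0\le\lambda_s\le(1+\bar\rho)\lambda_0\quad\forall s\in[S],
$$

which is linear in $(\boldsymbol u_n,\lambda_0,\dots,\lambda_S)$. □
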